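\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\OU}{\mathsf{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Xr}{X^{\leftarrow}}

\title{A Short Proof of Tilted Transport via the Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tilted transport, introduced by Bruna and Han, uses a diffusion model of the prior to reduce the posterior of a linear inverse problem exactly to a `boosted' one. The reverse SDE is left untouched, and only its initial law is changed, by a quadratic tilt that solves a Riccati equation. The original proof checks this ansatz in a Hamilton-Jacobi equation.

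In this work, we give a short, self-contained proof that uses neither a PDE nor a time-reversal theorem. For the standard Gaussian prior, the theorem only says that the Ornstein-Uhlenbeck process maps Gaussians to Gaussians, and the Riccati equation is the linear evolution of a mean and a covariance. Other priors are reached by reweighting that same process with a martingale. The argument needs no smoothness of the prior and remains valid at the blowup time of the Riccati equation. It also recovers the log-concavity criterion for the boosted posterior, and shows that one cannot start later than the blowup time.
\end{abstract}

\tableofcontents

\section{Introduction}

In the Bayesian approach to inverse problems, one observes $y=Ax+\sigma w$ and describes the unknown signal $x$ by drawing from its posterior distribution. Score-based diffusion models \cite{ho2020,song2021} supply expressive priors $\pi$ for this task, together with a reverse SDE that samples them. Access to this SDE does not make the posterior tractable in general \cite{gupta2024}, so exact relations between the two sampling problems are valuable.

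Bruna and Han \cite{bruna2024} found such a relation. Let $\pi_s$ be the prior after time $s$ of Ornstein-Uhlenbeck (OU) noising, and let
\[
\nu_s(\dd x)\ \propto\ \exp\left(-\tfrac12x^\top Q_sx+x^\top b_s\right)\pi_s(\dd x)~,
\]
where $\nu_0$ is the posterior and $(Q_s,b_s)$ solves an explicit Riccati equation. Their main theorem states that the reverse SDE \emph{of the prior} carries $\nu_t$ to $\nu_s$ for all $s\le t$, provided $t$ is smaller than the blowup time $T$ of that equation.

In this work, we prove this theorem by exchanging the roles of the prior and the tilt. With $\gamma$ the standard Gaussian measure, we write
\[
\nu_s\ \propto\ \frac{\dd\pi_s}{\dd\gamma}\cdot\mu_s~,\qquad\text{where }\mu_s\text{ is the same tilt applied to }\gamma~.
\]
Both factors describe a single OU process, which runs as $s$ decreases. The Gaussians $\mu_s$ are its marginals, and $\dd\pi_s/\dd\gamma$ is a martingale along its paths. Reweighting by this martingale turns the marginals into $\nu_s$ and the dynamics into the reverse SDE, which is the theorem. The only calculation is the derivative of an inverse matrix, and the prior does not enter it.

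From this viewpoint the blowup is harmless: at time $T$ the Gaussian $\mu_T$ merely becomes degenerate. The same proof therefore covers $t=T$, which is the case used for the sampling guarantees of \cite{bruna2024}.

\subsection{Related Work}

Existing derivations of such identities follow two routes. The first is analytic. The proof in \cite[Appendix B.1]{bruna2024} writes the Fokker-Planck equation of the reverse SDE, converts it to a Hamilton-Jacobi equation, subtracts the equations for $\log\nu_s$ and $\log\pi_s$, and matches coefficients once the score has cancelled. To identify $\nu_s$ with the law of the process, it implicitly relies on uniqueness for that Fokker-Planck equation. The Riccati equation is then solved separately. Porteous et al.\ \cite{porteous2026} carry out the Fokker-Planck calculation for general tilts.

The second route decomposes the measurement noise. In discrete time, \cite{kawar2021,cardoso2024} match it with the diffusion noise along each singular direction of $A$; see \cite{zhang2026} for a recent use of the isotropic case. Static Gaussian decompositions of the tilt appear in \cite{bauerschmidt2019,montanari2024}. To obtain the theorem in this way, one needs the decomposition, its identification with the Riccati solution, and the time-reversal theorem for diffusions \cite{anderson1982,haussmann1986}. Our proof needs neither the decomposition nor time reversal, and it produces the Riccati equation and its solution together.

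The tools we use are classical. The reweighting step (Lemma~\ref{lem:doob}) is Doob's $h$-transform \cite{doob1957}, and the product form of its marginals is familiar from the Schr\"odinger problem \cite{leonard2014}. The stationary OU process serves as a reference for the reverse diffusion in \cite{vargas2023}. Turning a likelihood into a probability measure by means of an auxiliary prior is the device behind generalized two-filter smoothing \cite{briers2010}. Our contribution is the observation that the auxiliary prior $\gamma$ linearizes tilted transport and reduces the theorem to its Gaussian case. We are not aware of an earlier proof along these lines.

\paragraph{Notations:} $\gamma=\N(0,I)$ is the standard Gaussian on $\R^d$, and $\N(m,\Sigma)$ is allowed to be degenerate. A measure and its Lebesgue density share the same symbol. We write $h\mu$ for the measure with density $h$ with respect to $\mu$. As in \cite{bruna2024}, $\T_{Q,b}\mu$ is the probability measure proportional to $\exp(-\frac12x^\top Qx+x^\top b)\,\mu(\dd x)$, and $\|Q\|$ is the operator norm.

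\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem Setup}
If $x\sim\pi$ and $w$ is an independent standard Gaussian, the posterior given $y=Ax+\sigma w$ is
\[
\nu=\T_{Q,b}\pi~,\qquad Q=\sigma^{-2}A^\top A~,\quad b=\sigma^{-2}A^\top y~.
\]
We allow any $Q\succeq0$ and any $b$ in the range of $Q$, so that the tilting factor is bounded. The standing assumption of \cite{bruna2024} is that $\pi$ has a smooth log-density. We only assume that $\pi$ has a density, and Corollary~\ref{cor:singular} removes this assumption as well.

\paragraph{The OU Semigroup}
The forward process is
\begin{equation}
\label{eq:ou}
\dd X_s=-X_s\,\dd s+\sqrt2\,\dd W_s~,\qquad X_0\sim\pi~.
\end{equation}
Its transition density is $p_s(x,\cdot)=\N(e^{-s}x,(1-e^{-2s})I)$. We write $\OU_s$ for the action on functions, $\OU_s^*$ for the action on measures, and $\pi_s=\OU_s^*\pi$. We use two elementary properties. First,
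\begin{equation}
\label{eq:gauss}
\OU_s^*\,\N(m,\Sigma)=\N\left(e^{-s}m,\ I+e^{-2s}(\Sigma-I)\right)~.
\end{equation}
Second, $\gamma(x)p_s(x,z)=\gamma(z)p_s(z,x)$, since both sides are the joint density of two standard Gaussians with cross-covariance $e^{-s}I$. Integrating this symmetry against $h_0(x)\,\dd x$, where $h_0=\pi/\gamma$, gives
\begin{equation}
\label{eq:h}
h_s:=\pi_s/\gamma=\OU_sh_0~.
\end{equation}
For $s>0$ the density $\pi_s$ is a Gaussian convolution, so $h_s(x)$ is positive and smooth in $(s,x)$.

\paragraph{The Reverse SDE}
Running the reverse SDE $\dd\Xr_s=(-\Xr_s-2\nabla\log\pi_s(\Xr_s))\,\dd s+\sqrt2\,\dd\overline W_s$ from $t$ to $0$ means that $Z_u=\Xr_{t-u}$ is continuous on $[0,t]$ and has drift $x+2\nabla\log\pi_{t-u}(x)$. Since $\nabla\log\pi_s(x)=\nabla\log h_s(x)-x$, the equation reads
\begin{equation}
\label{eq:reverse}
\dd Z_u=\left(-Z_u+2\nabla\log h_{t-u}(Z_u)\right)\dd u+\sqrt2\,\dd B_u~,\qquad 0\le u<t~,
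\end{equation}
with $B$ a Brownian motion independent of $Z_0$. The drift is locally Lipschitz on $[0,t)\times\R^d$, so $(Z_0,B)$ determines $Z$, and the law of $Z_0$ determines the law of $Z$. It is therefore enough to exhibit one solution. We will do so with Girsanov's theorem, in the following form.

\begin{fact}[Girsanov's Theorem, {\cite[Chapter VIII, \S1]{revuz1999}}]
\label{fact:girsanov}
Let $W$ be an $(\mathcal F_u)$-Brownian motion under $\Prob$, and let $(M_u)_{0\le u\le t}$ be a nonnegative martingale of mean one. Suppose that for $u<t$ we have $M_u>0$ and $\dd M_u=M_u\,\theta_u\cdot\dd W_u$, with $\theta$ continuous and adapted. Then $W_u-\int_0^u\theta_v\,\dd v$ is an $(\mathcal F_u)$-Brownian motion on $[0,t)$ under $M_t\Prob$.
\end{fact}

\section{Tilted Transport via the Gaussian Prior}
\label{sec:main}

The tilt equation of \cite{bruna2024} is
\begin{equation}
\label{eq:ode}
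\begin{cases}
\dot Q_s=2(I+Q_s)Q_s~, & Q_0=Q~,\\
\dot b_s=(I+2Q_s)b_s~, & b_0=b~,
\end{cases}
\end{equation}
and the boosted posteriors are $\nu_s:=\T_{Q_s,b_s}\pi_s$. The prior does not appear in \eqref{eq:ode}. We may thus try to understand this equation with the most convenient prior.

\paragraph{A Motivating Example}
Take $\pi=\gamma$. Then $h_s\equiv1$, and \eqref{eq:reverse} is the OU process itself. The posterior is $\T_{Q,b}\gamma=\N(m_0,\Sigma_0)$, with $\Sigma_0=(I+Q)^{-1}$ and $m_0=\Sigma_0b$. To find where the process must start in order to arrive there, we invert \eqref{eq:gauss} and set
\begin{equation}
\label{eq:mu}
\mu_s:=\N(m_s,\Sigma_s)~,\qquad m_s=e^sm_0~,\qquad\Sigma_s=I+e^{2s}(\Sigma_0-I)~.
\end{equation}
The smallest eigenvalue of $\Sigma_s$ is $1-e^{2s}\|Q\|/(1+\|Q\|)$. It is positive for $s<T$ and vanishes at
\[
T:=\tfrac12\log\left(1+\|Q\|^{-1}\right)~.
\]
(If $Q=0$, then $T=\infty$; the time $t$ is always finite.) By \eqref{eq:gauss},
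\begin{equation}
\label{eq:flow}
\OU_{t-s}^*\,\mu_t=\mu_s~,\qquad0\le s\le t\le T~.
\end{equation}
The tilt equation is this Gaussian flow, written in terms of the precision matrix.

\begin{lemma}[Gaussian Prior]
\label{lem:gauss}
The maximal forward solution of \eqref{eq:ode} is defined on $[0,T)$, where it satisfies $\T_{Q_s,b_s}\gamma=\mu_s$.
\end{lemma}

\paragraph{Changing the Prior}
For a general prior, $\pi_s=h_s\gamma$. Multiplying by $h_s$ commutes with tilting, so Lemma~\ref{lem:gauss} gives
\begin{equation}
\label{eq:swap}
\nu_s=\T_{Q_s,b_s}(h_s\gamma)\ \propto\ h_s\,\mu_s~.
\end{equation}
The right-hand side also makes sense at $s=T$, where we take it as the definition of $\nu_T$. The function $h_s$ thus accounts for the change of prior in both the measures \eqref{eq:swap} and the dynamics \eqref{eq:reverse}. One reweighting of OU paths makes both changes.

\begin{lemma}[Change of Prior]
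\label{lem:doob}
Let $t>0$, and let $\mu$ be a probability measure with $c:=\int h_t\,\dd\mu<\infty$. The reverse SDE started from $\Xr_t\sim c^{-1}h_t\,\mu$ has a solution, and
\[
\Xr_s\sim c^{-1}h_s\,\OU_{t-s}^*\mu\qquad\text{for all }s\in[0,t]~.
\]
\end{lemma}

Taking $\mu=\mu_t$ yields the theorem of \cite[Section 4]{bruna2024}, stated there for $t<T$.

\begin{theorem}[Tilted Transport]
\label{thm:main}
Let $0<t\le T$. If the reverse SDE is run from $t$ to $0$ with $\Xr_t\sim\nu_t$, then $\Xr_s\sim\nu_s$ for every $s\in[0,t]$. In particular, $\Xr_0$ is distributed according to the posterior $\nu$.
\end{theorem}

The complete proof, including both lemmas, is in Appendix~\ref{app:main}. Since paths are continuous, the case $t=T$ shows that $\nu_s\to\nu_T$ weakly as $s\uparrow T$. Our $\nu_T$ is therefore the boosted posterior at blowup considered in \cite{bruna2024}.

\begin{remark}[Time Reversal]
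With $\mu=\delta_z$, Lemma~\ref{lem:doob} says that the density of $\Xr_s$ given $\Xr_t=z$, for $s<t$, is
\begin{equation}
\label{eq:kernel}
\frac{h_s(x)\,p_{t-s}(z,x)}{h_t(z)}=\frac{\pi_s(x)\,p_{t-s}(x,z)}{\pi_t(z)}~.
\end{equation}
By Bayes' rule, this is the law of $X_s$ given $X_t=z$, so time reversal is a by-product of the proof. A reader who takes time reversal for granted can instead obtain Lemma~\ref{lem:doob} in one line, by integrating \eqref{eq:kernel} against $c^{-1}h_t(z)\mu(\dd z)$.
\end{remark}

\begin{remark}[Heat Semigroup]
The change of variables $x\mapsto e^sx$, $2\tau=e^{2s}-1$ maps $\pi_s$ to $\pi\ast\N(0,2\tau I)$, and maps the reverse SDE to its variance-exploding version. The tilt becomes $(e^{-2s}Q_s,e^{-s}b_s)$, which solves $Q'=2Q^2$, $b'=2Qb$ in the variable $\tau$. Theorem~\ref{thm:main} thus contains the heat semigroup version of \cite{bruna2024}.
\end{remark}

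Discrete priors, such as the uniform measure on the hypercube, acquire a density after any positive time. This gives the following extension, proved in Appendix~\ref{app:singular}.

\begin{corollary}[Arbitrary Priors]
\label{cor:singular}
Theorem~\ref{thm:main} holds for every probability measure $\pi$ on $\R^d$.
\end{corollary}

\section{Consequences at the Blowup Time}
\label{sec:blowup}

We record two further uses of the factorization \eqref{eq:swap}, assuming $Q\ne0$. Neither is needed for Theorem~\ref{thm:main}, and both are proved in Appendix~\ref{app:blowup}.

The first is the sampling criterion of \cite[Section 5.1]{bruna2024}. It involves the susceptibility $\chi_q(\pi):=\sup_x\|\mathrm{Cov}[\T_{qI,qx}\pi]\|$, and follows by adding the curvatures of the two factors.

\begin{proposition}[Strong Log-Concavity, \cite{bruna2024}]
\label{prop:lc}
Let $q=\|Q\|$ and $\lambda=\lambda_{\min}(Q)$. If $\lambda=q$, then $\nu_T$ is a point mass. If $\lambda<q$ and $\chi_q(\pi)<(q-\lambda)^{-1}$, then $\nu_T$ is strongly log-concave on its affine support $m_T+\mathrm{range}(\Sigma_T)$, with constant
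\[
q(1+q)\left(\frac1{q-\lambda}-\chi_q(\pi)\right)~.
\]
\end{proposition}

With $\kappa=q/\lambda$, the threshold $(q-\lambda)^{-1}$ is the quantity $\|Q\|^{-1}\kappa/(\kappa-1)$ of \cite{bruna2024}. It equals $\|Q\|^{-1}$ when $Q$ is degenerate.

The second use is a converse to Theorem~\ref{thm:main}: nothing is gained by considering initial laws other than quadratic tilts.

\begin{proposition}[Optimality of the Blowup Time]
\label{prop:converse}
Assume that $\pi$ has a positive density. If the reverse SDE, started at a time $t>0$ from some law $\eta$, satisfies $\Xr_0\sim\nu$, then $t\le T$ and $\eta=\nu_t$.
\end{proposition}

\section{Discussion and Future Work}

Tilted transport amounts to running the OU flow backwards on the posterior of a Gaussian prior, for as long as the result remains a probability measure. The actual prior enters only through a change of measure.

The quadratic form of the log-likelihood plays no role in Lemma~\ref{lem:doob}. If $g$ is any bounded likelihood with $g\gamma\propto\OU_t^*\mu$ for some probability measure $\mu$, the reverse SDE carries the law proportional to $h_t\mu$ to the posterior proportional to $g\pi$. It would be interesting to find nonlinear inverse problems for which this initial law is easy to sample. All our statements concern continuous time and the exact score; we have not addressed discretization or estimation errors.

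\begin{thebibliography}{CJCM24}

\bibitem[And82]{anderson1982}
B.~D.~O. Anderson.
\newblock Reverse-time diffusion equation models.
\newblock {\em Stochastic Processes and their Applications}, 12(3):313--326, 1982.

\bibitem[BB19]{bauerschmidt2019}
R.~Bauerschmidt and T.~Bodineau.
\newblock A very simple proof of the LSI for high temperature spin systems.
\newblock {\em Journal of Functional Analysis}, 276(8):2582--2588, 2019.

\bibitem[BDM10]{briers2010}
M.~Briers, A.~Doucet, and S.~Maskell.
\newblock Smoothing algorithms for state-space models.
\newblock {\em Annals of the Institute of Statistical Mathematics}, 62:61--89, 2010.

\bibitem[BH24]{bruna2024}
J.~Bruna and J.~Han.
\newblock Posterior sampling with denoising oracles via tilted transport.
\newblock {\em arXiv:2407.00745}, 2024.

\bibitem[CJCM24]{cardoso2024}
G.~Cardoso, Y.~Janati El Idrissi, S.~Le Corff, and E.~Moulines.
\newblock Monte Carlo guided denoising diffusion models for Bayesian linear inverse problems.
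\newblock In {\em International Conference on Learning Representations}, 2024.

\bibitem[Doo57]{doob1957}
J.~L. Doob.
\newblock Conditional Brownian motion and the boundary limits of harmonic functions.
\newblock {\em Bulletin de la Soci\'et\'e Math\'ematique de France}, 85:431--458, 1957.

\bibitem[GJP$^+$24]{gupta2024}
S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun.
\newblock Diffusion posterior sampling is computationally intractable.
\newblock {\em arXiv:2402.12727}, 2024.

\bibitem[HJA20]{ho2020}
J.~Ho, A.~Jain, and P.~Abbeel.
\newblock Denoising diffusion probabilistic models.
\newblock In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem[HP86]{haussmann1986}
U.~G. Haussmann and E.~Pardoux.
\newblock Time reversal of diffusions.
\newblock {\em The Annals of Probability}, 14(4):1188--1205, 1986.

\bibitem[KVE21]{kawar2021}
B.~Kawar, G.~Vaksman, and M.~Elad.
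\newblock SNIPS: Solving noisy inverse problems stochastically.
\newblock In {\em Advances in Neural Information Processing Systems}, 2021.

\bibitem[L\'eo14]{leonard2014}
C.~L\'eonard.
\newblock A survey of the Schr\"odinger problem and some of its connections with optimal transport.
\newblock {\em Discrete and Continuous Dynamical Systems}, 34(4):1533--1574, 2014.

\bibitem[MW24]{montanari2024}
A.~Montanari and Y.~Wu.
\newblock Provably efficient posterior sampling for sparse linear regression via measure decomposition.
\newblock {\em arXiv:2406.19550}, 2024.

\bibitem[PPM$^+$26]{porteous2026}
W.~Porteous, A.~Parulekar, S.~Motsch, S.~Shakkottai, and M.~G. Delgadino.
\newblock Diffusion-based posterior sampling: A Feynman-Kac analysis of bias and stability.
\newblock {\em arXiv:2605.06538}, 2026.

\bibitem[RY99]{revuz1999}
D.~Revuz and M.~Yor.
\newblock {\em Continuous Martingales and Brownian Motion}.
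\newblock Springer, third edition, 1999.

\bibitem[SSK$^+$21]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole.
\newblock Score-based generative modeling through stochastic differential equations.
\newblock In {\em International Conference on Learning Representations}, 2021.

\bibitem[VGD23]{vargas2023}
F.~Vargas, W.~Grathwohl, and A.~Doucet.
\newblock Denoising diffusion samplers.
\newblock In {\em International Conference on Learning Representations}, 2023.

\bibitem[ZCW$^+$26]{zhang2026}
X.~Zhang, K.~S. Cheng, W.~Wang, A.~R. Dinner, and J.~Weare.
\newblock Restrained diffusion bridges: Targeted denoiser training and refinement.
\newblock {\em arXiv:2611.02170}, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Proofs of Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
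For $s<T$, set $Q_s:=\Sigma_s^{-1}-I$ and $b_s:=\Sigma_s^{-1}m_s$. Then $\mu_s=\T_{Q_s,b_s}\gamma$ and $(Q_0,b_0)=(Q,b)$. By \eqref{eq:mu}, $\dot\Sigma_s=2(\Sigma_s-I)$ and $\dot m_s=m_s$, so
\[
\dot Q_s=-\Sigma_s^{-1}\dot\Sigma_s\Sigma_s^{-1}=2(I+Q_s)Q_s~,\qquad
\dot b_s=\dot Q_sm_s+b_s=(I+2Q_s)b_s~.
\]
This is therefore the unique solution of \eqref{eq:ode}, and it blows up when $\Sigma_s$ becomes singular.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doob}]
Let $\dd U_u=-U_u\,\dd u+\sqrt2\,\dd W_u$ with $U_0\sim\mu$. By \eqref{eq:h} and the Markov property,
\[
M_u:=c^{-1}h_{t-u}(U_u)=c^{-1}\,\E\left[h_0(U_t)\mid\mathcal F_u\right]~,\qquad 0\le u\le t~,
\]
is a martingale with $\E M_0=1$. Consider $U$ under the probability measure $M_t\Prob$.

\emph{Marginals.} For bounded measurable $f$ we have $\E[M_tf(U_u)]=\E[M_uf(U_u)]$. Hence $U_u$ has law $c^{-1}h_{t-u}\,\OU_u^*\mu$ under $M_t\Prob$.

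\emph{Dynamics.} Since $M$ is a martingale, the $\dd u$ term in It\^o's formula vanishes. For $u<t$ this leaves $\dd M_u=M_u\,\theta_u\cdot\dd W_u$, with $\theta_u=\sqrt2\,\nabla\log h_{t-u}(U_u)$. By Fact~\ref{fact:girsanov}, $\dd W_u=\theta_u\,\dd u+\dd B_u$, where $B$ is an $(\mathcal F_u)$-Brownian motion under $M_t\Prob$. Substituting this in the equation for $U$ gives \eqref{eq:reverse}.

Thus $\Xr_s:=U_{t-s}$ solves the reverse SDE and has the stated marginals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:doob} with $\mu=\mu_t$. By \eqref{eq:h} and \eqref{eq:flow}, $c=\int h_0\,\dd\mu_0=\int(\mu_0/\gamma)\,\dd\pi$, which is finite because the tilting factor is bounded. By \eqref{eq:flow} and \eqref{eq:swap}, the initial law is $\nu_t$ and the law at time $s$ is $c^{-1}h_s\mu_s=\nu_s$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:singular}}
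\label{app:singular}

\begin{proof}
For $r<T$ put $g_r=\mu_r/\gamma$. Applying \eqref{eq:h} to $\mu_r$ in place of $\pi$ gives $g_0=\OU_rg_r$. Hence, for $0<r<t$,
\[
\int h_r\,\dd\mu_r=\int g_r\,\dd\pi_r=\int g_0\,\dd\pi=:c<\infty~.
\]
Since $\pi_r$ has a density, the preceding proof applies on $[r,t]$, with $\pi_r$ as the prior. As $r$ is arbitrary, the solution exists on $(0,t]$, with marginals $\nu_s$ and transition densities \eqref{eq:kernel}.

Now fix $r\in(0,t)$. The densities \eqref{eq:kernel} are also the transitions of the forward process \eqref{eq:ou} read backwards, and $\nu_r=c^{-1}g_r\pi_r$. So $(\Xr_s)_{0<s\le r}$ has the law of $(X_s)_{0<s\le r}$ reweighted by $c^{-1}g_r(X_r)$. It therefore converges almost surely as $s\downarrow0$, and its limit has law $c^{-1}(\OU_rg_r)\,\pi=c^{-1}g_0\pi=\nu$.
\end{proof}

\section{Proofs of Section \ref{sec:blowup}}
\label{app:blowup}

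\subsection{Proof of Proposition \ref{prop:lc}}

\begin{proof}
We have $e^{-2T}=q/(1+q)$, so \eqref{eq:mu} gives $\|\Sigma_T\|=\frac{q-\lambda}{q(1+\lambda)}$. If $\lambda=q$, then $\mu_T$ is a point mass, and so is $\nu_T$. Otherwise, set $a=\sqrt{q(1+q)}$. Expanding the Gaussian kernel,
\[
h_T(z)=\int\frac{p_T(x,z)}{\gamma(z)}\,\pi(\dd x)\ \propto\ e^{-q\|z\|^2/2}\int e^{a\,x^\top z-q\|x\|^2/2}\,\pi(\dd x)~.
\]
Hence
\[
-\nabla^2\log h_T(z)=qI-a^2\,\mathrm{Cov}[\T_{qI,az}\pi]\ \succeq\ \left(q-a^2\chi_q(\pi)\right)I~.
\]
On its affine support, $\mu_T$ is strongly log-concave with constant $\|\Sigma_T\|^{-1}$. The two bounds add for $\nu_T\propto h_T\mu_T$, and
\[
\frac{q(1+\lambda)}{q-\lambda}+q-a^2\chi_q(\pi)=q(1+q)\left(\frac1{q-\lambda}-\chi_q(\pi)\right)~.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:converse}}

\begin{proof}
Write $\nu=c^{-1}h_0\mu_0$, and define the positive measure $\mu=c\,h_t^{-1}\eta$. Integrating \eqref{eq:kernel} against $\eta$ shows that $\Xr_0$ has law $c^{-1}h_0\,\OU_t^*\mu$. Since $h_0>0$, it follows that $\OU_t^*\mu=\mu_0$. In particular, $\mu$ has mass one. Taking characteristic functions,
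\[
\hat\mu(\zeta)=\hat\mu_0(e^t\zeta)\,e^{(e^{2t}-1)\|\zeta\|^2/2}=\exp\left(i\,m_t^\top\zeta-\tfrac12\zeta^\top\Sigma_t\zeta\right)~,
\]
with $m_t$ and $\Sigma_t$ given by the formulas in \eqref{eq:mu}. A characteristic function is bounded, so $\Sigma_t\succeq0$, that is, $t\le T$. Then $\mu=\mu_t$ and $\eta=c^{-1}h_t\mu_t=\nu_t$.
\end{proof}

\end{document}
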